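# Dimension and Mixing Time in the Random Generation of $2\times\dots\times2\times J$ Contingency Tables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Matsui, Matsui and Ono gave a Markov chain for the conditional multinomial distribution on contingency tables indexed by $\{1,2\}^m\times\{1,\dots,n\}$. They bounded its mixing time by $\binom n2\ln(dn/\varepsilon)$, where $d$ is the mean cell entry. We show that if $\varepsilon$ is fixed, $dn\to\infty$ and $n\ge 40\ln\ln(dn)$, then the worst-case mixing time over all margins is
$$\bigl(1-2^{-m}+o(1)\bigr)\binom n2\ln(dn),$$
uniformly in $m$. In this range their bound can therefore be improved by the factor $1-2^{-m}$ and no further, and the worst case does depend on the dimension. For $m\ge2$ some condition on $n$ is necessary: when $m$ and $n$ are fixed, the leading constant is at most $1/2$.

## 1 Introduction

We study the chain $\mathcal M^2$ of Matsui, Matsui and Ono [13], which resamples two random columns of a $2\times\dots\times2\times n$ table under the conditional multinomial distribution. Let $m$ be the number of binary attributes, let $N$ be the table sum, and put $M=dn=N/2^m$. Let $\tau^*(\varepsilon)$ be the largest mixing time among all margins with given $m$, $n$ and $N$. For $M\ge16$ we prove
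$$\Bigl(1-2^{-m}-\frac9n\Bigr)\ln M-C_\varepsilon\ \le\ \frac{\tau^*(\varepsilon)}{\binom n2}\ \le\ (1-2^{-m})\ln M+8\ln\ln M+C_\varepsilon ,$$
where $C_\varepsilon$ depends only on $\varepsilon\in(0,1)$. The upper bound holds for every $n\ge3$, and the lower bound for $n\ge40\ln\ln M$. In the latter range the sharp constant is $1/2$ for $2\times n$ tables, $3/4$ for $2\times2\times n$ tables, $7/8$ for $2\times2\times2\times n$ tables, and so on.

The conditional multinomial distribution is the null distribution of the exact test that the highest interaction of $m$ binary attributes is the same in $n$ strata. For $m=1$ this is Fisher's test, and for $m=2$ it is the test for a common odds ratio (see [1]). When such a test is carried out by simulation, a worst-case bound gives a run length that is safe for all data of the given size.

Hernek [10] analyzed a walk with unit steps on two-rowed tables. Dyer and Greenhill [8] introduced the two-column update for the uniform distribution. They obtained an $O(n^2\log N)$ bound by path coupling [3], and gave an example that needs $\Omega(n^2\log n)$ steps. Kijima and Matsui [11] built a perfect sampler from this update. Matsui, Matsui and Ono [13] treated all $m$ and both distributions, and noted that their bound does not involve the dimension. Kijima and Matsui [12] proved a bound of the same form for general log-concave product weights on a simplex. We know of no earlier improvement of the bound for $\mathcal M^2$, and of no matching lower bound.

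Sharper results exist for related chains. Simper [16] studied random transpositions on two-way tables. Quattropani and Sau [15] showed that binomial splitting of $k$ particles mixes after $\frac12\ln k$ relaxation times, assuming a Nash inequality, comparable site weights and a bound on $k$. The constant $1/2$ for $m=1$ is thus the familiar one, although we need it for arbitrarily unequal columns. The larger constants for $m\ge2$ have a different cause.

The cause is that some margins put most of the probability on a single table and still allow tables at distance of order $M^{1-2^{-m}}$ from it. We construct such margins and show that the chain covers this distance essentially at the rate given by path coupling. For the upper bound we prove that a larger diameter forces large fluctuations in equilibrium. We then show that relative entropy decays at twice the path coupling rate, apart from the entropy of a single partial sum. This step uses the entropy factorization theorem of Caputo and Salez [6], which extends work of Caputo, Münch and Salez [5].

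Section 2 fixes notation and collects known tools. Section 3 proves the lower bound and Section 4 the upper bound. Section 5 shows that, for fixed $m\ge2$, the condition on $n$ is necessary up to a factor of order $\ln\ln\ln M$.

## 2 Notations and Definitions

Throughout, $m\ge1$, $n\ge3$, $0<\varepsilon<1$, $J=\{1,\dots,n\}$, and
$$q=2^m,\qquad h=q/2,\qquad \Gamma=\binom n2,\qquad M=dn=N/q\ge16 .$$
The letter $C$ denotes absolute constants, which may change from line to line. Subscripts on $C$ indicate dependence on parameters.

A *table* is a non-negative integer array on $\{1,2\}^m\times J$. Its *column* $j$ consists of the $q$ cells with last index $j$. Its *margins* are all sums over one index with the other indices fixed. Let $\mathcal T\neq\emptyset$ be the set of tables with given margins. The conditional multinomial distribution on $\mathcal T$ is $\psi(x)\propto\prod_{\mathbf i,j}1/x(\mathbf i;j)!$.

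Call a cell even or odd according to the parity of $i_1+\dots+i_m$. The margins within a column determine it up to adding one integer to all even cells and subtracting it from all odd cells. Let $z_j$ be the smallest entry in an even cell of column $j$. The even and odd cells then contain
$$a_{lj}+z_j\quad\text{and}\quad b_{lj}-z_j\qquad(l=1,\dots,h),$$
where the integers $a_{lj},b_{lj}$ depend only on the margins. We number them so that $0=a_{1j}\le a_{lj}$ and $R_j:=b_{1j}\le b_{lj}$. The remaining margins fix $K=\sum_jz_j$. We may therefore write
$$\mathcal T=\Bigl\{z\in\mathbb Z^n: 0\le z_j\le R_j,\ \sum_jz_j=K\Bigr\},\qquad \psi(z)\propto\prod_jw_j(z_j),$$
$$w_j(s)=\prod_{l=1}^h\frac1{(a_{lj}+s)!\,(b_{lj}-s)!}\quad(0\le s\le R_j),$$
with $w_j=0$ elsewhere. Conversely, all data of this form come from some margins. Each $w_j$ is log-concave.

Column $j$ has sum $N_j=\sum_l(a_{lj}+b_{lj})\ge hR_j$, so $R:=\sum_jR_j\le2M\le N$. We use the distance $\ell(z,z')=\frac12\|z-z'\|_1$. The diameter $D$ of $\mathcal T$ is at most $R/2\le M$.

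**Markov Chain $\mathcal M^2$.** Choose one of the $\Gamma$ pairs $\{i,j\}$ uniformly, and let $s=z_i+z_j$. Replace $(z_i,z_j)$ by $(x,s-x)$ with probability proportional to $w_i(x)w_j(s-x)$.

We write $P_{ij}$ for the kernel of this update and $P=\Gamma^{-1}\sum_{i<j}P_{ij}$. Each $P_{ij}$ is reversible with respect to $\psi$. The mixing time $\tau_2(\varepsilon)$ is the least $t$ at which the total variation distance from $\psi$ is at most $\varepsilon$ for every initial state.

In the *joint process* $(X_t,Y_t)$, both copies choose the same pair $i<j$. Both generate the new $i$th coordinate by inverting its distribution function at the same uniform random number. The next lemma is the coupling of [8, 13, 12], written for arbitrary pairs of states. Part (a) goes back to Efron [9].

**Lemma 1** *For any number $n\ge2$ of columns, a step $(X,Y)\mapsto(X',Y')$ of the joint process has the following properties.*

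*(a) If $\{i,j\}$ is chosen and $X_i+X_j\ge Y_i+Y_j$, then $X_i'\ge Y_i'$ and $X'_j\ge Y'_j$ almost surely.*

*(b) $\ell(X',Y')\le\ell(X,Y)$ almost surely, and $\mathbb E\,\ell(X',Y')\le(1-1/\Gamma)\,\ell(X,Y)$.*

**Proof.** For $s\ge s'$ and $x\le x'$, log-concavity gives
$$w_j(s-x)\,w_j(s'-x')\le w_j(s-x')\,w_j(s'-x).$$
So the new $i$th coordinate increases stochastically with the sum of the pair. The same holds for the $j$th coordinate, which is generated by inversion at one minus the random number. This proves (a).

Put $W=X-Y$. By (a), the update preserves $W_i+W_j$ and leaves $W_i'W_j'\ge0$. Hence $\ell$ falls by $\min(|W_i|,|W_j|)$ if $W_iW_j<0$, and is otherwise unchanged. The positive entries of $W$ add up to $\ell$, as do the absolute values of the negative entries. Therefore
$$\sum_{W_i>0}\ \sum_{W_j<0}\min(W_i,|W_j|)\ge\sum_{W_i>0}\min(W_i,\ell)=\ell,$$
which proves (b). □

Part (b) gives the bound of [13], in the form stated in its abstract up to rounding:
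$$\tau_2(\varepsilon)\le\lceil\Gamma\ln(M/\varepsilon)\rceil. \tag{1}$$

We also use the following special case of [6, Theorem 2].

**Entropy factorization lemma** [Caputo and Salez [6]]
*Let $T_1,\dots,T_k$ be kernels on a finite metric space $(\Omega,\ell)$, each reversible with respect to a positive distribution $\pi$, and let $0\le\kappa\le1$. Suppose that for all $x,y\in\Omega$ there are couplings $(X^i,Y^i)$ of $T_i(x,\cdot)$ and $T_i(y,\cdot)$ such that*
$$\ell(X^i,Y^i)\le\ell(x,y)\ \text{ almost surely},\qquad \frac1k\sum_i\mathbb E\,\ell(X^i,Y^i)\le(1-\kappa)\ell(x,y).$$
*Then every distribution $\mu$ satisfies $\frac1k\sum_iH(\mu T_i\,|\,\pi)\le(1-\kappa)H(\mu\,|\,\pi)$, where $H(\mu\,|\,\pi)=\sum_x\mu(x)\ln(\mu(x)/\pi(x))$.*

The last tool is a classical consequence of real-rootedness (see [14] for the method).

**Lemma 2** *Let $\alpha_1,\dots,\alpha_k,\beta_1,\dots,\beta_k$ be integers such that $I=\{s\in\mathbb Z:-\alpha_l\le s\le\beta_l\text{ for all }l\}$ is non-empty, and let $\theta>0$. A random variable on $I$ with probabilities proportional to $\theta^s/\prod_l(\alpha_l+s)!\,(\beta_l-s)!$ is distributed as $\min I$ plus a sum of $|I|-1$ independent Bernoulli variables.*

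**Proof.** It suffices to show that the generating polynomial has only real zeros. We may assume that $\theta=1$, $I=\{0,\dots,r\}$, $\alpha_1=0$ and $\beta_1=r$. For $k=1$ the polynomial is $(1+t)^r/r!$.

Suppose that $p(t)=\sum_{s=0}^rp_st^s$ has positive coefficients and real zeros, and let $\beta\ge r$. By Rolle's theorem, an operator $d/dx+c$ with real $c$ preserves real-rootedness. Hence
$$p(d/dx)\,x^\beta=\beta!\sum_s p_s\,x^{\beta-s}/(\beta-s)!$$
has real zeros, and so does $\sum_sp_st^s/(\beta-s)!$. Reversing the coefficients gives the same conclusion for division by $(\alpha+s)!$ with $\alpha\ge0$. Now use induction on $k$. □

Sums of independent Bernoulli variables have log-concave distributions. By a theorem of Darroch [7], every mode of such a sum differs from its mean by less than $1$.

## 3 Lower Bound

In this section $n\ge40\ln\ln M$, and $M$ is larger than a constant depending only on $\varepsilon$. Put
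$$\gamma=\frac{1-\varepsilon}5,\qquad K_0=\gamma^{1/q}(M/2)^{1-1/q},\qquad k=\min\{n-1,\lfloor K_0\rfloor\},$$
$$r=\lfloor K_0/k\rfloor,\qquad K=kr,\qquad L=\lfloor M/(2k)\rfloor .$$
For every $m$ we have $\sqrt{\gamma M/2}\le K_0\le M/2$. Consequently $k\ge32\ln\ln M\ge32$ and $K_0/2\le K\le K_0$.

**The margins.** Columns $1,\dots,k$ are called *active*, and column $n$ is the *sink*. Any other columns are zero. The entries are as follows, with $\sum_jz_j=K$.

| | even cells | odd cells |
|---|---|---|
| active column $j$ | $z_j,\ L+z_j,\ \dots,\ L+z_j$ | $r-z_j,\ \dots,\ r-z_j$ |
| sink | $z_n,\ z_n,\ \dots,\ z_n$ | $b_{1n}-z_n,\ \dots,\ b_{hn}-z_n$ |

The active columns have total sum $k((h-1)L+hr)\le hM=N/2$. We can therefore choose integers $b_{ln}\ge\lfloor M\rfloor$ that make the table sum exactly $N$. Let $z^*$ be the table with $z_1=\dots=z_k=0$ and $z_n=K$.

**Lemma 3** $\psi(z^*)\ge1-\gamma$.

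**Proof.** Let $j$ be active, and let $z'\in\mathcal T$ arise from $z\in\mathcal T$ by raising $z_j$ and lowering $z_n$ by one. We have $L+1\ge M/(2k)$ and $b_{ln}-z_n+1\ge M/2$. Thus
$$\frac{z'_j\,\psi(z')}{\psi(z)}=\frac{(r-z_j)^h}{(L+z_j+1)^{h-1}}\cdot\frac{z_n^h}{\prod_l(b_{ln}-z_n+1)}\le\frac{r^hk^{h-1}K^h}{(M/2)^{2h-1}}=\frac{K^q}{k\,(M/2)^{q-1}}\le\frac\gamma k .$$
Every $z'$ with $z'_j>0$ arises in this way from exactly one $z$. Hence $\mathbb E_\psi z_j\le\gamma/k$, and the lemma follows by summing over the active columns. □

Start the chain $X_t$ at the table with $z_1=\dots=z_k=r$ and $z_n=0$. We compare it with an averaging process [2] with absorption. Such a link between splitting and averaging is also used in [15].

Define $f_t\in\mathbb R^k$ by $f_0=(r,\dots,r)$ and the following rules. If the chain chooses two active columns, the two corresponding coordinates are replaced by their average. If it chooses an active column and the sink, that coordinate is set to zero. Other pairs have no effect. Let $\sigma_t$ be the sum of the coordinates of $f_t$.

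**Lemma 4** *Conditionally on the sequence of chosen pairs, $\Pr[X_t=z^*]\le1/\sigma_t$.*

**Proof.** Fix the sequence of pairs. Let $U_t\in\{0,\dots,r\}^k$ start at $(r,\dots,r)$. It follows the update of $\mathcal M^2$ on pairs of active columns, and its $j$th coordinate is set to zero whenever $\{j,n\}$ is chosen. Lemma 1(a) involves only the two updated columns. So we can couple the processes so that $X_t\ge U_t$ on the active coordinates.

Suppose that two active coordinates of $U_t$ with sum $s$ are updated. Each new value has mean $s/2$ by symmetry, and variance at most $s/4$ by Lemma 2. Hence $\mathbb EU_t=f_t$.

We claim that $\operatorname{Cov}(U_t)\preceq\operatorname{diag}(f_t)$ in the positive semidefinite order. This holds at $t=0$ and is preserved when a coordinate is set to zero. For an active pair $\{i,j\}$, let $\Pi$ be the matrix that averages coordinates $i$ and $j$. The law of total covariance gives
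$$\operatorname{Cov}(U_{t+1})\preceq\Pi\operatorname{diag}(f_t)\,\Pi+\frac{f_t(i)+f_t(j)}4\,(e_i-e_j)(e_i-e_j)^{\mathsf T}=\operatorname{diag}(f_{t+1}),$$
which proves the claim.

The coordinate sum of $U_t$ thus has mean $\sigma_t$ and variance at most $\sigma_t$. It vanishes if $X_t=z^*$, so Chebyshev's inequality completes the proof. □

The expectation of $\sigma_t$ is $K(1-1/\Gamma)^t$. We need a comparable lower bound that holds with high probability.

**Lemma 5** *Let $T>0$ and $t\le T\Gamma$. With probability at least $1-\gamma-(1+Tk)e^{-k/16}$,*
$$\sigma_t\ge K\exp\bigl(-(1+8/k)T-1/\gamma\bigr).$$

**Proof.** (1) We first show that the mass stays spread out. Put $\rho=\sigma^2/\|f\|_2^2$, so that $\rho_0=k$. Let $\zeta$ be the first time at which $\rho<k/4$. Before time $\zeta$ the vector $f$ has at least $k/4$ non-zero coordinates, so $\rho$ is defined up to and including $\zeta$.

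By the Cauchy–Schwarz inequality, setting one coordinate to zero lowers $\rho$ by at most $1$. Averaging $i$ and $j$ multiplies $\|f\|_2^2$ by $1-c_{ij}$, where
$$c_{ij}=\frac{(f(i)-f(j))^2}{2\|f\|_2^2}\le\frac12,\qquad\sum_{i<j}c_{ij}=\frac{k-\rho}2 .$$
It therefore raises $\rho$ by at least $\rho c_{ij}$. By concavity, $1-e^{-\rho c/4}\ge2c(1-e^{-\rho/8})$ for $0\le c\le1/2$. So before time $\zeta$ the conditional expected increment of $F=e^{-\rho/4}$ is at most
$$\frac F\Gamma\Bigl(k(e^{1/4}-1)-(k-\rho)(1-e^{-\rho/8})\Bigr).$$

If $k/4\le\rho\le k/2$, this is negative, because $k\ge32$ and $e^{1/4}-1<0.29<(1-e^{-1})/2$. If $\rho>k/2$, it is at most $ke^{-k/8}/\Gamma$. Hence $\mathbb EF_{t\wedge\zeta}\le(1+Tk)e^{-k/8}$. Since $F_\zeta>e^{-k/16}$, we get
$$\Pr[\zeta\le t]\le(1+Tk)e^{-k/16}.$$

(2) Before time $\zeta$, the ratios $p_j=f(j)/\sigma$ satisfy $\sum_jp_j^2\le4/k$, and in particular $p_j\le1/2$. When $\{j,n\}$ is chosen, $\ln\sigma$ decreases by $-\ln(1-p_j)\le p_j+p_j^2\le2p_j$. Other pairs leave $\sigma$ unchanged. So the decrease in one step has conditional mean at most $(1+4/k)/\Gamma$ and conditional second moment at most $16/(k\Gamma)$.

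The martingale part of the total decrease up to time $t\wedge\zeta$ thus has variance at most $16T/k$. With probability at least $1-\gamma$ it is at most $4\sqrt{T/(k\gamma)}\le4T/k+1/\gamma$. Adding the conditional means and using step (1) gives the result. □

These lemmas give the lower bound.

**Theorem 1** *For every $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ with the following property. For all $m$, $n$ and $N$ with $M\ge16$ and $n\ge40\ln\ln M$, some margins with table sum $N$ satisfy*
$$\tau_2(\varepsilon)\ge\binom n2\Bigl[\Bigl(1-2^{-m}-\frac9n\Bigr)\ln M-C_\varepsilon\Bigr].$$

**Proof.** By enlarging $C_\varepsilon$ we may assume that $M$ is large. Take the margins above, and put
$$T=\frac{\ln(\gamma K)-1/\gamma}{1+8/k},\qquad t=\lfloor T\Gamma\rfloor .$$
Then $0<T\le\ln M\le e^{k/32}$, so $(1+Tk)e^{-k/16}\le\gamma$ for large $M$. By Lemma 5, $\sigma_t\ge1/\gamma$ with probability at least $1-2\gamma$. Lemma 4 then gives $\Pr[X_t=z^*]\le3\gamma$. By Lemma 3, the distance from $\psi$ at time $t$ is at least $1-4\gamma>\varepsilon$. Hence $\tau_2(\varepsilon)\ge T\Gamma$.

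Since $K\ge\sqrt\gamma\,M^{1-1/q}/4$, we have
$$T\ge(1-1/q)\ln M-(8/k)\ln M-C_\varepsilon .$$
If $k=n-1$, then $8/k\le9/n$. Otherwise $k=\lfloor K_0\rfloor$, and $(8/k)\ln M\le1$ for large $M$. □

## 4 Upper Bound

Now the margins are arbitrary. We may assume that $|\mathcal T|>1$, so that $1\le K\le R-1$.

Let $Z_1,\dots,Z_n$ be independent with $\Pr[Z_j=s]\propto\theta^sw_j(s)$, where $\theta>0$ is chosen so that $\sum_j\mathbb EZ_j=K$. Then $\psi$ is the law of $Z$ given $\sum_jZ_j=K$. By Lemma 2, $Z_j$ is a sum of $R_j$ independent Bernoulli variables. By Darroch's theorem, $K$ is the mode of $\sum_jZ_j$. Hence every function $g\ge0$ satisfies
$$\mathbb E_\psi\, g\le(R+1)\,\mathbb E\,g(Z). \tag{2}$$
Put
$$u_j=\mathbb EZ_j,\qquad y_j=\min(u_j,R_j-u_j),\qquad v_j=\operatorname{Var}Z_j .$$
Number the columns so that $v_1\ge\dots\ge v_n$, and let $V=v_2+\dots+v_n$.

The first two lemmas show that a diameter much larger than that of Section 3 forces $V$ to be large.

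**Lemma 6** $y_j\le24\cdot2^q\,v_j$ *for every $j$.*

**Proof.** Assume $R_j\ge1$. Let $p$ be the distribution of $Z_j$, let $c$ be a mode, and put $r=\min(c,R_j-c)$.

**Case 1:** $r=0$. By symmetry we may assume $c=0$. The odds of the Bernoulli summands add up to $p(1)/p(0)\le1$. So all success probabilities are at most $1/2$, and $v_j\ge u_j/2$.

**Case 2:** $r\ge1$. Put $s_0=\lfloor\sqrt{(r+1)/2}\rfloor$. Then $1\le s_0\le r$ and $s_0^2\ge(r+1)/8$. When $z_j=c$, each of the $q$ entries $x$ of the column is at least $r$. For $1\le s\le s_0$,
$$\frac{x!^2}{(x+s)!\,(x-s)!}=\prod_{i=1}^s\Bigl(1-\frac s{x+i}\Bigr)\ge1-\frac{s^2}{r+1}\ge\frac12 .$$
Thus $p(c+s)p(c-s)\ge2^{-q}p(c)^2$, and so $p(c+s)+p(c-s)\ge2^{1-h}p(c)$. Summing over $s$ gives $1/p(c)\ge1+2^{1-h}s_0$.

Adding an independent uniform variable on $[-\frac12,\frac12]$ to $Z_j$ produces a density bounded by $p(c)$. Among such densities a uniform one has least variance, so $v_j+\frac1{12}\ge1/(12p(c)^2)$. It follows that
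$$12v_j\ge4\cdot2^{-q}s_0^2\ge2^{-q}(r+1)/2 .$$
Darroch's theorem gives $y_j\le r+1$, which completes the proof. □

**Lemma 7** $D\le60\,M^{1-1/q}\,V^{1/q}$.

**Proof.** For $1\le s\le R_j$ we have $w_j(s)\prod_l(a_{lj}+s)=w_j(s-1)\prod_l(b_{lj}-s+1)$. Multiply by $\theta^s$ and sum. Since $a_{1j}=0$ and $b_{1j}=R_j$, the boundary terms vanish, and
$$\mathbb E\prod_l(a_{lj}+Z_j)=\theta\;\mathbb E\prod_l(b_{lj}-Z_j).$$
Put $M_j=N_j/h$, so that $\sum_jM_j=2M$. By the arithmetic–geometric mean inequality, the product on the left lies between $Z_j^h$ and $eZ_jM_j^{h-1}$. The product on the right lies between $(R_j-Z_j)^h$ and $M_j^h$. Jensen's inequality now yields
$$u_j\le\theta^{1/h}M_j,\qquad R_j-u_j\le(eu_j/\theta)^{1/h}M_j^{1-1/h}. \tag{3}$$
Since $y_j$ equals either $u_j$ or $R_j-u_j$, the second inequality implies
$$R_j-u_j\le y_j+(ey_j/\theta)^{1/h}M_j^{1-1/h}. \tag{4}$$

Fix $z\in\mathcal T$ and put
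$$g=\tfrac12\|z-u\|_1=\sum_j(z_j-u_j)_+=\sum_j(u_j-z_j)_+ .$$
Exchanging even and odd cells replaces $z_j$ by $R_j-z_j$ and $\theta$ by $1/\theta$, and it preserves $g$, $y_j$ and $v_j$. So we may assume that $z_1\le u_1$.

Let $y=y_2+\dots+y_n\le M$. By (4) and Hölder's inequality,
$$g\le\sum_{j\ge2}(R_j-u_j)\le y+(ey/\theta)^{1/h}(2M)^{1-1/h}.$$
We also have $g\le M$, and (3) gives $g\le\sum_ju_j\le2M\theta^{1/h}$. Multiply the last display by $g$ and use these two bounds on its two terms. The parameter $\theta$ cancels:
$$g^2\le My+(ey)^{1/h}(2M)^{2-1/h}\le(1+2e)\,M^{2-1/h}\,y^{1/h}.$$
Thus $g\le3M^{1-1/q}y^{1/q}$. Lemma 6 gives $y^{1/q}\le10V^{1/q}$, and $D$ is at most twice the maximum of $g$ over $\mathcal T$. □

Next we show that a large $V$ shortens the mixing time. Call $B\subseteq J$ *balanced* if it contains exactly one element of $\{2i-1,2i\}$ for each $1\le i\le n/2$. Define
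$$\xi_B(z)=\sum_{j\in B}(z_j-u_j),\qquad v_B=\min\Bigl\{\sum_{j\in B}v_j,\ \sum_{j\notin B}v_j\Bigr\}.$$
On $\mathcal T$ we have $\xi_{J\setminus B}=-\xi_B$. A balanced set satisfies $v_B\ge v_2+v_4+\cdots\ge V/2$.

For a distribution $\mu$ on $\mathcal T$, write $H(\mu)=H(\mu\,|\,\psi)$. Let $\bar H_B(\mu)$ be the relative entropy of the law of $\xi_B$ under $\mu$ with respect to its law under $\psi$. The next proof covers the pairs of columns by smaller complete graphs, a device familiar from spectral gap estimates such as [4].

**Lemma 8** *Every distribution $\mu$ on $\mathcal T$ satisfies*
$$H(\mu P)\le\Bigl(1-\frac1\Gamma\Bigr)H(\mu), \tag{5}$$
$$H(\mu P)\le\Bigl(1-\frac2\Gamma\Bigr)H(\mu)+\frac2\Gamma\max_{B\ \mathrm{balanced}}\bar H_B(\mu). \tag{6}$$

**Proof.** Put $\mathcal E_{ij}=H(\mu)-H(\mu P_{ij})\ge0$. By convexity,
$$H(\mu P)\le H(\mu)-\frac1\Gamma\sum_{i<j}\mathcal E_{ij}. \tag{7}$$
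Let $H_B$ be the relative entropy between the marginals of $\mu$ and $\psi$ on the coordinates in $B$.

Suppose $|B|\ge2$. Fixing the columns outside $B$ leaves a state space of the same form with $|B|$ columns. By Lemma 1, the entropy factorization lemma applies to it with $\kappa=1/\binom{|B|}2$. Average over the fixed columns under $\mu$. The chain rule gives
$$\sum_{\{i,j\}\subseteq B}\mathcal E_{ij}\ge H(\mu)-H_{J\setminus B}. \tag{8}$$
For $|B|=1$ both sides are zero. The choice $B=J$ proves (5).

Under $\psi$, the coordinates in $B$ and those in $J\setminus B$ are independent given $\xi_B$. Relative entropy with respect to a product measure is superadditive, so
$$H(\mu)-\bar H_B\ge(H_B-\bar H_B)+(H_{J\setminus B}-\bar H_B).$$
Adding (8) for a balanced $B$ and for its complement, we obtain
$$\sum_{\{i,j\}\subseteq B}\mathcal E_{ij}+\sum_{\{i,j\}\subseteq J\setminus B}\mathcal E_{ij}\ge H(\mu)-\bar H_B .$$
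Now choose $B$ uniformly among the balanced sets. Any two columns lie on the same side with probability at most $1/2$. Hence $\frac12\sum_{i<j}\mathcal E_{ij}\ge H(\mu)-\max_B\bar H_B$, and (7) gives (6). □

To control the last term of (6), put $\Phi=(q+2)\ln N$. Note that $N\ge32$.

**Lemma 9** *Every $z\in\mathcal T$ satisfies $\psi(z)\ge e^{-2M\Phi}$. If $V\ge2$ and $B$ is balanced, then every value $x$ taken by $\xi_B$ on $\mathcal T$ satisfies*
$$-\ln\psi(\xi_B=x)\le\Phi\,(2+3x^2/v_B),$$
*and $\mathbb E_\psi\,\xi_B^2\le2\Phi^2v_B$.*

**Proof.** (1) For a column with $R_j\ge1$, write the odds of the Bernoulli summands of $Z_j$ as $\theta\omega$. Summing over these summands,
$$\sum\omega=\frac{w_j(1)}{w_j(0)}\le N^h,\qquad\sum\omega^{-1}=\frac{w_j(R_j-1)}{w_j(R_j)}\le N^h .$$
Hence $1\le K\le R\theta N^h$ and $1\le R-K\le RN^h/\theta$. So all odds lie in $[N^{-q-1},N^{q+1}]$. Each summand therefore takes each of its two values with probability at least $e^{-\Phi}$. This gives $\psi(z)\ge\Pr[Z=z]\ge e^{-R\Phi}\ge e^{-2M\Phi}$.

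(2) Let $\xi$ be $\xi_B(Z)$ or $\xi_{J\setminus B}(Z)$. Let $v$ be its variance and put $\Lambda(\lambda)=\ln\mathbb Ee^{\lambda\xi}$. For a centered sum of independent Bernoulli variables, $|\Lambda'''|\le\Lambda''$. Thus $v/e\le\Lambda''\le ev$ on $[-1,1]$, and
$$v\lambda^2/6\le\Lambda(\lambda)\le2v\lambda^2\qquad(|\lambda|\le1). \tag{9}$$

The ratios of consecutive probabilities of $\xi$ are decreasing. The first is the sum of the odds, and the last is the reciprocal of the sum of the inverse odds. By step (1), all of them lie in $[e^{-\Phi},e^\Phi]$. So each possible value $x$ is a mode of the law of $\xi$ tilted by $e^{\lambda\xi}$, for some $|\lambda|\le\Phi$. For this $\lambda$,
$$\Pr[\xi=x]\,e^{\lambda x-\Lambda(\lambda)}\ge\frac1{R+1}\ge e^{-\Phi}.$$
By convexity and (9), $\Lambda(\lambda)\ge\Phi\Lambda(\lambda/\Phi)\ge v\lambda^2/(6\Phi)$. Hence $\lambda x-\Lambda(\lambda)\le3\Phi x^2/(2v)$, and
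$$-\ln\Pr[\xi=x]\le\Phi\Bigl(1+\frac{3x^2}{2v}\Bigr).$$
The second assertion follows because $\psi(\xi_B=x)\ge\Pr[\xi_B(Z)=x]\Pr[\xi_{J\setminus B}(Z)=-x]$.

(3) Apply (2) and (9) to the side whose variance is $v_B\ge1$, with $\lambda=\pm v_B^{-1/2}$. This gives
$$\mathbb E_\psi\exp\bigl(|\xi_B|/\sqrt{v_B}\bigr)\le2e^2(R+1)\le e^\Phi .$$
So $\psi(|\xi_B|/\sqrt{v_B}\ge\Phi+s)\le e^{-s}$ for $s\ge0$. Therefore $\mathbb E_\psi\xi_B^2/v_B\le\Phi^2+2\Phi+2\le2\Phi^2$. □

**Lemma 10** *Let $\delta>0$. Suppose that the initial state $X_0$ can be coupled with $Y_0\sim\psi$ so that $\Pr[\ell(X_0,Y_0)>\delta]\le\varepsilon/4$. Put*
$$A=\max\Bigl\{\sqrt M,\ \frac\delta{\sqrt{1+V}}\Bigr\}.$$
*Then the law of $X_t$ is within total variation distance $\varepsilon$ of $\psi$ for all $t\ge\Gamma\,[\ln A+4\ln(\Phi/\varepsilon)+C]$.*

**Proof.** Since $D\le M$, we may assume $\delta\le M$, and hence $A\le M$. Run the joint process and write $\ell_t=\ell(X_t,Y_t)$. By Lemma 1, $\ell_t$ is non-increasing and $e^{t/\Gamma}\ell_t$ is a supermartingale.

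**Case 1:** $V<2$. Then $\delta\le2A$, and $\Pr[X_t\ne Y_t]\le\varepsilon/4+2Ae^{-t/\Gamma}\le\varepsilon$.

**Case 2:** $V\ge2$. Lemma 9 involves squared distances, whose expectation need not decay at twice the coupling rate. We therefore discard the slow trajectories in stages. For $0\le k\le k^*:=\lceil\ln A\rceil$ let
$$G_k=\{\ell_0\le\delta\}\cap\{\ell_{i\Gamma}\le4\delta e^{-i}/\varepsilon\ \text{ for }0\le i\le k\}.$$
The maximal inequality for non-negative supermartingales gives $\Pr[G_k]\ge1-\varepsilon/2\ge1/2$. For $t\ge k\Gamma$, let $\mu_{k,t}$ be the law of $X_t$ given $G_k$. The event $G_k$ is determined by time $k\Gamma$, so $\mu_{k,t+1}=\mu_{k,t}P$.

Let $B$ be balanced and $t\ge k\Gamma$. On $G_k$,
$$|\xi_B(X_t)|\le|\xi_B(Y_t)|+\ell_t\le|\xi_B(Y_t)|+4\delta e^{-k}/\varepsilon .$$
Since $Y_t\sim\psi$, Lemma 9 gives $\mathbb E[\xi_B(Y_t)^2\mid G_k]\le4\Phi^2v_B$. Also $v_B\ge(1+V)/3$, so $\delta^2/v_B\le3A^2$. For discrete distributions, $H(\mu\,|\,\pi)\le\mathbb E_\mu[-\ln\pi]$. Using Lemma 9 again, we obtain
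$$\bar H_B(\mu_{k,t})\le C\Phi^3\bigl(1+A^2e^{-2k}/\varepsilon^2\bigr)\le C\Phi^3A^2e^{-2k}/\varepsilon^2 .$$
The last step uses $Ae^{-k}\ge1/e$. Applying (6) for $\Gamma$ steps gives
$$H(\mu_{k,(k+1)\Gamma})\le e^{-2}H(\mu_{k,k\Gamma})+C\Phi^3A^2e^{-2k}/\varepsilon^2. \tag{10}$$

Next we pass from $G_k$ to $G_{k+1}$. If $\mu=\alpha\mu'+(1-\alpha)\mu''$, then the inequalities $\mu\ge\alpha\mu'$ and $\mu\ge(1-\alpha)\mu''$ imply
$$\alpha H(\mu')\le\alpha H(\mu')+(1-\alpha)H(\mu'')\le H(\mu)+\ln2 .$$
Use this with $\mu=\mu_{k,(k+1)\Gamma}$, $\mu'=\mu_{k+1,(k+1)\Gamma}$ and $\alpha=\Pr[G_{k+1}\mid G_k]$. Put $\eta_k=\Pr[G_k]\,H(\mu_{k,k\Gamma})$. Together with (10), this gives for $k<k^*$
$$e^{2(k+1)}\eta_{k+1}\le e^{2k}\eta_k+C\Phi^3A^2/\varepsilon^2 .$$
By Lemma 9, $\eta_0\le2M\Phi\le2A^2\Phi$. Since $k^*\le\Phi$, it follows that
$$H(\mu_{k^*,k^*\Gamma})\le2\eta_{k^*}\le C\Phi^4/\varepsilon^2 .$$

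By (5), a further $\Gamma[4\ln(\Phi/\varepsilon)+C]$ steps bring the entropy of $\mu_{k^*,t}$ below $\varepsilon^2/2$. Its distance from $\psi$ is then at most $\varepsilon/2$ by Pinsker's inequality. Removing the conditioning on $G_{k^*}$ costs at most another $\varepsilon/2$. □

Combining Lemmas 7 and 10, we obtain the upper bound.

**Theorem 2** *There is an absolute constant $C$ such that, for all $m\ge1$, $n\ge3$, $\varepsilon\in(0,1)$ and all margins with $M\ge16$,*
$$\tau_2(\varepsilon)\le\binom n2\Bigl[(1-2^{-m})\ln M+8\ln\ln M+4\ln\frac1\varepsilon+C\Bigr].$$

**Proof.** If $q\ge\ln M$, then $\ln M\le(1-1/q)\ln M+1$, and (1) suffices. Otherwise $\Phi\le C\ln^2M$, and we apply Lemma 10 with $\delta=D$. Since $V^{1/q}\le\sqrt{1+V}$ and $\sqrt M\le M^{1-1/q}$, Lemma 7 gives $A\le60M^{1-1/q}$. □

Theorems 1 and 2 together give the main result.

**Corollary 1** *Fix $\varepsilon\in(0,1)$. As $dn\to\infty$ with $n\ge40\ln\ln(dn)$, uniformly in $m\ge1$,*
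$$\tau^*(\varepsilon)=\bigl(1-2^{-m}+o(1)\bigr)\binom n2\ln(dn).$$

## 5 Tables with Very Few Columns

In Section 3 the condition on $n$ served to exclude rare sequences of pairs that empty the active columns at once. When $n$ is very small, such sequences do occur during the run. We show that this speeds up the chain for all margins.

We keep the notation of Section 4. Call a column $j\ge2$ *low* if $u_j\le R_j/2$, and *high* otherwise. Put
$$t_0=n\bigl\lceil\Gamma^n\ln(8/\varepsilon)\bigr\rceil,\qquad\beta=2\max_{j\ge2}y_j+\ln\frac{8n(t_0+1)(R+1)}\varepsilon .$$

**Lemma 11** *If the joint process starts from any table $X_0$ and from $Y_0\sim\psi$, then $\Pr[\ell(X_{t_0},Y_{t_0})>n^2\beta]\le\varepsilon/4$.*

**Proof.** For a low column, the Bernoulli representation gives $\mathbb Ee^{Z_j}\le e^{2y_j}$. By (2),
$$\psi(z_j>\beta)\le\frac\varepsilon{8n(t_0+1)} .$$
The same bound holds for $R_j-z_j$ in a high column. Put $W=X-Y$. Since $Y$ is stationary, with probability at least $1-\varepsilon/8$ we have, at all times up to $t_0$,
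$$W_j\ge-\beta\ \text{ for low }j,\qquad W_j\le\beta\ \text{ for high }j. \tag{11}$$

Consider the following rule for choosing $n-1$ successive pairs. Initially the columns $2,\dots,n$ are open. Each step closes one column, which is not touched again. Ties are broken by smallest index. The bounds stated in the rule hold on the event (11).

**Case 1:** Some low column $i$ and some high column $j$ are open. Update $\{i,j\}$. By Lemma 1(a), afterwards $W_i\le0$ or $W_j\ge0$. Close $i$ if $W_i\le0$, and close $j$ otherwise. The closed coordinate of $W$ has absolute value at most $\beta$.

**Case 2:** All open columns are of the same kind. Take an open column $i$, update $\{1,i\}$ and close $i$. Suppose that $i$ is low; the other case is symmetric. All high columns were closed in Case 1, so $W_j\ge-\beta$ for every $j\ge2$. Hence
$$W_1+W_i=-\sum_{j\ne1,i}W_j\le n\beta .$$
By Lemma 1(a) and (11), $|W_i|\le n\beta$ after the update.

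If the rule is followed and (11) holds, then at the end $\ell\le\sum_{j\ge2}|W_j|\le n^2\beta$. The distance does not increase afterwards.

Divide the first $t_0$ steps into blocks of length $n$. Whatever the past, the first $n-1$ pairs of a block follow the rule with probability at least $\Gamma^{-n}$. The probability that no block does so is at most $\varepsilon/8$. □

**Theorem 3** *For all $m\ge1$, $n\ge3$, $\varepsilon\in(0,1)$ and all margins with $M\ge16$,*
$$\tau_2(\varepsilon)\le\binom n2\Bigl[\frac12\ln M+5\ln\ln M+C_{m,\varepsilon}\,n^{2n}\Bigr].$$
*In particular, if $m$ and $\varepsilon$ are fixed, $M\to\infty$ and $n\le\ln\ln M/(2\ln\ln\ln M)$, then $\tau^*(\varepsilon)\le(\frac12+o(1))\binom n2\ln M$.*

**Proof.** By Lemma 11, we may apply Lemma 10 from time $t_0$ with $\delta=n^2\beta$. Lemma 6 gives $\beta\le C_{m,\varepsilon}(1+V)\,n^2\ln M$. Since $V\le M$, it follows that
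$$A\le C_{m,\varepsilon}\,n^4\sqrt M\,\ln M .$$
Moreover $\Phi\le C_m\ln M$ and $t_0\le C_\varepsilon\Gamma n^{2n}$. This proves the first assertion. In the range of the second assertion, $n^{2n}=o(\ln M)$. □

## 6 Concluding Remarks

For $dn\to\infty$ and $n\ge40\ln\ln(dn)$, the bound of Matsui, Matsui and Ono for the conditional multinomial chain can be improved asymptotically by exactly the factor $1-2^{-m}$. Their leading constant is therefore the best one that is valid in all dimensions. If in addition $2^m$ and $n$ are both at least $\ln(dn)$, Theorem 1 shows that their bound is attained up to an additive term $O_\varepsilon(n^2)$.

The dependence on the dimension comes from the factorial weights. The uniform chain of [13] sees the margins only through $R_1,\dots,R_n$ and $K$, so it is a two-rowed chain for every $m$. Our lower bound concerns the chain $\mathcal M^2$ and does not restrict other sampling algorithms.

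We have not determined the leading constant when $n<40\ln\ln(dn)$, where Theorems 2 and 3 give only upper bounds. We also do not know whether the term $\ln\ln M$ in Theorem 2 can be removed.
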